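# Convergence of a Predictor-Corrector Smoothing Method for Linear Programs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor-corrector smoothing method of Engelke and Kanzow has bounded iterates on strictly feasible linear programs, and its quadratic convergence theorem assumes a unique solution. We show that, without uniqueness, no algorithm can decide whether the iterates converge. The method is run in exact arithmetic with zero termination tolerance, from the starting point of its implementation. We allow the implemented centering rule or any constant rational centering parameter in $(0,1/2)$, any rational backtracking factor, and any admissible update function whose derivative is Lipschitz near zero. We construct a computable sequence of rescalings of one strictly feasible linear program. On each of them, either the iterates converge and the smoothing parameter tends to zero quadratically, or the iterates do not converge and the rate is only linear. Which case occurs is undecidable.

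**Key Words.** Linear programs, smoothing method, quadratic convergence, optimal face, undecidability.

## 1 Introduction

We are concerned with linear programs
$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$, and with their optimality conditions
$$A^T\lambda+s=c,\qquad Ax=b,\qquad \min\{x_i,s_i\}=0\quad(i=1,\dots,n). \tag{2}$$
Smoothing methods approximate the minimum by a smooth function of $x_i$, $s_i$ and a parameter $\tau$. They take Newton steps while driving $\tau$ to zero.

Extending work of Burke and Xu [2], Engelke and Kanzow [6] proposed such a method with a flexible update of $\tau$. They proved that the iterates are bounded if (2) has a strictly feasible point, and that all accumulation points are solutions. Their Theorem 3.5 gives quadratic convergence of $\tau_k$ if the neighbourhood parameter exceeds $2\sqrt n$, the solution is unique, and the iterates converge to it.

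For interior-point methods, uniqueness can be dispensed with. The Mizuno–Todd–Ye method reduces the duality gap quadratically without this assumption [14], and its iterates converge [8]. Other smoothing methods have since been given stronger guarantees, including convergence under mere solvability [10] and polynomial complexity [4]. One may therefore hope to remove uniqueness from the theory in [6], or at least to replace it by a verifiable condition that is necessary and sufficient.

We show that neither is possible. Under the parameter choices listed in Section 2, which include those implemented in [6], it is undecidable whether the iterates converge. It is also undecidable whether $\tau_k\to0$ quadratically. Both statements hold for strictly feasible programs of one fixed size. They concern the infinite sequence generated in exact arithmetic.

The closest results known to us are the PSPACE-completeness of predicting the output of Dantzig's simplex rule, due to Fearnley and Savani [7], and the corresponding hardness result for Wolfe's method [5]. Those methods are finite, so their behaviour is decidable. Failure and chaos are known for affine scaling methods [13, 1]. We know of no published undecidability result for a smoothing method.

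Several ideas are borrowed. Gonzaga and Tapia [8] relate corrector steps near the optimal face to Newton steps for its analytic center. Koiran and Moore [11] simulate Collatz-type iterations, such as Conway's [3], by analytic maps. Symmetry is a standard way to preserve connections between saddles [12], and cycles of an algorithm are found by convex feasibility in [9].

Section 2 states the algorithm and describes its steps near an optimal face. Section 3 gives a counter machine that tolerates small errors. Section 4 builds this machine into a polytope, and Section 5 proves the main theorem. Section 6 discusses its scope.

We write $w=(x,\lambda,s)$ and use $\|\cdot\|$ for the Euclidean norm. Products, quotients and inequalities of vectors are taken componentwise.

## 2 Description of Algorithm

Let $\phi(x,s,\tau):=x+s-\sqrt{(x-s)^2+4\tau^2}$. At a point satisfying the linear equations in (2), the *Newton step with parameter $\sigma$* is defined by
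$$A^T\Delta\lambda+\Delta s=0,\quad A\Delta x=0,\quad \Delta\tau=-\sigma\tau,\quad \phi'(x,s,\tau)(\Delta x,\Delta s,\Delta\tau)=-\phi(x,s,\tau).$$

The update function $\psi$ of [6] is continuously differentiable on $[0,\infty)$ and satisfies $\psi(0)=0$, $\psi'>0$ and $\psi(\tau)\le\tau\psi'(\tau)$. We also assume that $\psi'$ is Lipschitz near zero. This holds for all three examples in [6], namely $\tau$, $(1+\tau)^2-1$ and $e^\tau-1$. We fix a rational $\rho\in(0,1)$.

**Algorithm 2.1** (Engelke and Kanzow, with the initialization of [6, Section 4])

**(S.0)** Put $x^0=A^T(AA^T)^{-1}b$, $\lambda^0=(AA^T)^{-1}Ac$ and $s^0=c-A^T\lambda^0$. Let $\tau_0$ be the least number with $\tau_0\ge\|\phi(x^0,s^0,0)\|_\infty$ and $\phi(x^0,s^0,\tau_0)\le0$. Choose $\beta\ge\beta_0:=\|\phi(x^0,s^0,\tau_0)\|/\tau_0$, and put $k=0$.

**(S.1)** Stop if $w^k$ solves (2).

**(S.2)** (Predictor) Compute the Newton step with parameter $1$ at $(w^k,\tau_k)$. Stop if $w^k+\Delta w$ solves (2). Let $\ell\ge-1$ be maximal such that
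$$\|\phi(x^k+\Delta x,s^k+\Delta s,\rho^i\tau_k)\|\le\beta\rho^i\tau_k\qquad(0\le i\le\ell).$$
If $\ell\ge1$, *accept* the step and put $(\hat w^k,\hat\tau_k)=(w^k+\Delta w,\rho^\ell\tau_k)$. Otherwise put $(\hat w^k,\hat\tau_k)=(w^k,\tau_k)$.

**(S.3)** (Corrector) At $(\hat w^k,\hat\tau_k)$, compute the Newton step with parameter
$$\sigma_k=\hat\sigma_k\,\psi(\hat\tau_k)/(\hat\tau_k\psi'(\hat\tau_k)).$$
Take the largest stepsize $t_k\in\{1,\rho,\rho^2,\dots\}$ for which the new point $(w^{k+1},\tau_{k+1})$ satisfies $\|\phi\|\le\beta\tau_{k+1}$. Increase $k$ and return to (S.1).

We consider two rules for the centering parameter.

**(R.1)** $\hat\sigma_k$ is a rational constant in $(0,1/2)$.

**(R.2)** $\hat\sigma_0=0.5$. The value is raised by $0.1$ after an accepted predictor step and lowered by $0.1$ otherwise, within the limits $0.4$ and $0.6$.

The implementation in [6] uses (R.2), $\rho=0.79$ and $\beta=\beta_0$. Our assumptions give $\sigma_k\le\hat\sigma_k$ and $\sigma_k=\hat\sigma_k+O(\hat\tau_k)$. By [6, Lemmas 2.2, 2.3 and 3.1], the algorithm is well-defined when $\tau_0>0$. Moreover, all points $(w^k,\tau_k)$ and $(\hat w^k,\hat\tau_k)$ satisfy the linear equations in (2) and
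$$\phi(x,s,\tau)\le0,\qquad\|\phi(x,s,\tau)\|\le\beta\tau. \tag{3}$$

For $\bar x>0$ define
$$P_\sigma(\bar x):=\operatorname{argmin}\Big\{\sum_i\big(x_i/\bar x_i-2(1-\sigma)\big)^2:\ Ax=b\Big\}.$$
This map is smooth and commutes with positive rescalings of the variables. Let $\nu(x)$ be the Newton direction for minimizing $-\sum_i\log x_i$ subject to $Ax=b$. For feasible $x>0$ we have
$$P_\sigma(x)=x+(1-2\sigma)\nu(x).$$

**Lemma 2.2** *Put $\bar x=\frac12\big(x-s+\sqrt{(x-s)^2+4\tau^2}\big)$, and let $(x^+,s^+)$ result from a full Newton step with parameter $\sigma$. Then*
$$\phi(x,s,\tau)=2(x-\bar x)=2s-\frac{2\tau^2}{\bar x},\qquad s^+=\tau^2\Big(\frac{2(1-\sigma)}{\bar x}-\frac{x^+}{\bar x^2}\Big). \tag{4}$$
*If $c=0$, then $x^+=P_\sigma(\bar x)$.*

**Proof.** Put $u=x-s$ and $q=\sqrt{u^2+4\tau^2}$. Then $q+u=2\bar x$ and $q-u=2\tau^2/\bar x$, which gives the formulas for $\phi$. Multiplying the linearized equation by $q$ gives
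$$(q-u)x^++(q+u)s^+=4(1-\sigma)\tau^2,$$
and hence the formula for $s^+$. If $c=0$, then $s^+$ lies in the range of $A^T$. This is the optimality condition for $P_\sigma(\bar x)$. □

We shall also use the elementary bounds
$$0\le2\min\{x_i,s_i\}-\phi_i(x,s,\tau)\le2\tau^2/|x_i-s_i|. \tag{5}$$

The following small program will determine $\tau_0$ and $\beta_0$ in our examples:
$$\min x_1-x_2\quad\text{s.t.}\quad x_1+x_2=200,\ x\ge0. \tag{6}$$
Its unique solution is $x=(0,200)$, $s=(2,0)$. Step (S.0) gives $x^0=(100,100)$, $s^0=(1,-1)$, $\tau_0=10$ and $\beta_0=(\sqrt{10601}-99)/10\in(0.39,0.4)$.

**Lemma 2.3** *For each $B>0$ there is a constant $C_B$ with the following properties. Take a point satisfying the linear equations for (6), with $0<\tau\le10$, $\phi\le0$ and $\|\phi\|\le B\tau$, and take a Newton step with parameter $\sigma\in[0,1]$.*

*(a) After a step of size $t\le1/2$, the new value of $\phi$ differs from $(1-t)\phi$ by at most $C_Bt^2\tau$.*

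*(b) If $\tau\le1/C_B$, then $\|\phi(x^+,s^+,\tau')\|\le C_B\tau^2$ for all $\tau'\in[0,\tau]$.*

**Proof.** All $x_i,s_i$ are at least $-5B$, so $x$ is bounded. Some $x_i$ is at least $100$, and $\phi_i\le0$ then gives $s_i\le1$. Since $s_1-s_2=2$, also $s$ is bounded. The points in question therefore tend to the solution as $\tau\to0$.

The Newton system for $(\Delta x_1,\Delta s_1)$ has bounded entries and determinant $2(1-d_1d_2)$, where $d_i=(x_i-s_i)/\sqrt{(x_i-s_i)^2+4\tau^2}$. The determinant is positive and tends to $4$ as $\tau\to0$, so it is bounded away from zero. The right-hand side is $O(\tau)$, and hence so is the step. Since $\phi''=O(1/\tau)$ along the step, (a) follows.

For small $\tau$, we have $\bar x_1\sim\tau^2/2$ and $\bar x_2\sim200$. Thus (4) gives
$$x_1^+=O(\tau^2)(1+|s_1^+|),\qquad s_2^+=O(\tau^2)(1+|x_2^+|).$$
Since $s_1^+=2+s_2^+$ and $x_2^+=200-x_1^+$, both quantities are $O(\tau^2)$. Now (5) gives (b). □

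## 3 A Counter Machine

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and stops if there is none. By Conway's universality theorem [3], there is a program for which the set $\mathcal S$ of inputs leading to a stop is undecidable.

Fix this program, and let $d$ be the product of its denominators. Its action depends only on the residue $r\in\{0,\dots,d-1\}$ of the current integer. Either $r$ is a stopping residue, or the integer is multiplied by a fraction $f_r$ for which $f_rr$ and $f_rd$ are integers.

We store two counters as $-\log_2v_1$ and $-\log_2v_2$, and a control state as $v_3$. The table defines a map $\Gamma$ on disjoint compact cells. In each cell $|v_1|,|v_2|\le2$, and $v_3$ is within $1/4$ of the listed value. Except in the third line, $r$ ranges over the non-stopping residues.

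| $v_3$ | condition | $\Gamma(v)$ | type |
|---|---|---|---|
| $-1$ | $2^d\lvert v_1\rvert\le5/4$ | $(2^dv_1,\ v_2/2,\ -1)$ | loop |
| $-1$ | $2^r\lvert v_1\rvert\in[4/5,5/4]$ | $(2^{-f_rr}\operatorname{sgn}v_1,\ v_2,\ -2-r)$ | reset |
| $-1$ | the same, $r$ stopping | $(0,0,1)$ | stop |
| $-2-r$ | $2\lvert v_2\rvert\le5/4$ | $(2^{-f_rd}v_1,\ 2v_2,\ -2-r)$ | loop |
| $-2-r$ | $\lvert v_2\rvert\in[4/5,5/4]$ | $(v_1,\ \operatorname{sgn}v_2,\ -1)$ | reset |

Using cutoff functions, extend $\Gamma$ to a smooth map of $\mathbb R^3$ that commutes with the sign changes of $v_1$ and of $v_2$.

Start from $(2^{-j},1,-1)$. The first loop divides $j$ by $d$ with remainder $r$. Unless $r$ is stopping, the orbit then reaches $(2^{-f_rj},1,-1)$. Hence it reaches $v_3=1$ if and only if $j\in\mathcal S$. Before that, its $l$th point satisfies $v_1,v_2\ge2^{-j-Ll}$, where $L:=\max\{1,\max_rf_rd\}$.

Now adjoin variables $\tilde v\in\mathbb R^3$ and a vector $\zeta$ of any fixed dimension. Put
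$$\xi=(v,\tilde v,\zeta),\qquad V_i=(v_i,\tilde v_i),\qquad R_0(\xi)=(\Gamma(v),0,0).$$
Let $G$ be the group generated by $V_1\mapsto-V_1$ and $V_2\mapsto-V_2$. Let $\mathcal B$ be the box with $|v_1|,|v_2|\le2$, $-d-2\le v_3\le-1/2$, and all other coordinates in $[-1,1]$. We regard the cells as subsets of $\mathcal B$. The *model orbit* is the $R_0$-orbit of $\xi^{[j]}:=((2^{-j},1,-1),0,0)$.

**Lemma 3.1** *There is $\eta_0>0$ with the following property. Suppose that $R$ commutes with $G$, that $\|R-R_0\|_{C^2(\mathcal B)}\le\eta_0$, and that:*

*(E) Each loop cell contains a fixed point of $R$ with $V_1=V_2=0$ at which, for $i=1,2$, the $V_i$-block of $R'$ has the factor of $v_i$ in the table as an eigenvalue.*

*Then every sequence with*
$$\|\xi^0-\xi^{[j]}\|\le\eta_02^{-j},\qquad\|\xi^{l+1}-R(\xi^l)\|\le\eta_02^{-j-(L+1)(l+1)}$$
*stays within $1/4$ of the model orbit in every coordinate, up to and including the step at which that orbit stops, if there is one.*

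**Proof.** All implied constants depend only on $\Gamma$ and the dimension. Assume inductively that, so far, $v_1,v_2$ are within a factor $5/4$ of their model values, $|\tilde v_i|\le v_i$ for $i=1,2$, and the remaining coordinates $U$ are within $1/4$ of theirs. The sequence then visits the same cells as the model orbit. The error in step $l$ is at most $\eta_02^{-l-1}$ relative to either model value $v_1,v_2$.

By symmetry, the $V_i$-component of $R$ vanishes when $V_i=0$. It therefore equals $M_i(\xi)V_i$, where $M_i$ is the average of the $V_i$-block of $R'$ over the segment from $0$ to $V_i$. On a loop cell with factor $m_i$, the matrix $M_i$ is $O(\eta_0)$-close to $\operatorname{diag}(m_i,0)$. Both $M_i$ and the $U$-component of $R$ have Lipschitz constant $O(\eta_0)$ on this convex cell.

Consider a run of steps in one loop cell, with fixed point $\xi^*$. One counter increases and the other decreases, so $\sum_l(\|V_1^l\|+\|V_2^l\|)=O(1)$, whatever the length of the run. Also
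$$\|U^{l+1}-U^*\|\le O(\eta_0)\|\xi^l-\xi^*\|+\eta_02^{-l-1}.$$
For small $\eta_0$, it follows that $\sum_l\|\xi^l-\xi^*\|=O(1)$.

By (E), $M_i(\xi^*)$ has a left eigenvector $e=(1,O(\eta_0))$ for $m_i$. Each step of the run multiplies $e^TV_i$ by
$$m_i\Big(1+O\big(\eta_0\|\xi^l-\xi^*\|+\eta_02^{-l}\big)\Big).$$
The whole run thus changes the ratio of $v_i$ to its model value by a factor $1+O(\eta_0)$.

A reset step restores one of the two ratios to $1+O(\eta_0)$ and multiplies the other by $1+O(\eta_0)$. The counters are reset alternately, so both ratios remain $1+O(\eta_0)$. After each loop or reset step, we also have $|\tilde v_i|=O(\eta_0)v_i$, and $U$ is within $O(\eta_0)$ of its model value. This closes the induction for small $\eta_0$. The stopping step has error $O(\eta_0)$. □

## 4 Construction of the Polytope

Fix a rational $\alpha\in(0,1)$ and put $\theta=(1+\alpha)/2$. A *system* is a finite family of affine functions $a$, called *rows*, with positive weights $\mu_a$. Suppose that their gradients span the space. At a point $y$ where all rows are positive, the Newton step of size $\alpha$ for $-\sum\mu_a\log a$ leads to the point $y'=N(y)$ determined by
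$$\sum_a\mu_a\frac{2\theta a(y)-a(y')}{a(y)^2}\nabla a=0. \tag{7}$$

If rows and weights are rational, scale the weights to integers and list each row $\mu_a$ times. The vectors $x$ of row values form a rational affine space $Ax=b$, on which $N$ becomes $x\mapsto x+\alpha\nu(x)$.

Let $p\ge7$. Let $Z$ be the set of vectors $z$ indexed by $\{0,\dots,p-1,\sharp\}$ with coordinate sum one, and let $Z_0$ be its direction space. Our variables are
$$y=(z,u,v,\tilde v)\in Z\times Z_0\times\mathbb R^3\times\mathbb R^3.$$
The *states* are the vertices $y^k=(e_k,0,0,0)$ and the point $y^*=(1-\rho)y^0+\rho y^1$. Their successors $k^+$ are given by
$$0\to1\to\dots\to p-1\to0,\qquad *\to\sharp\to\sharp.$$
The cycle will drive the counter machine. When the machine stops, one backtracking step will lead from $y^0$ to $y^*$, and so out of the cycle.

We use only rows whose values $a_k:=a(y^k)$ are all positive. Define the *forces* $F_k$ at all states, and matrices $H_k,K_k$ on the cycle, by
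$$F_k=\sum_a\mu_a\frac{2\theta a_k-a_{k^+}}{a_k^2}\nabla a,\qquad H_k=\sum_a\mu_a\frac{\nabla a\nabla a^T}{a_k^2},$$
$$K_k=\sum_a2\mu_a\Big(\frac{a_{k^+}}{a_k}-\theta\Big)\frac{\nabla a\nabla a^T}{a_k^2}.$$
By (7), $F_k=0$ means that $N(y^k)=y^{k^+}$. On the cycle we then have $N'(y^k)=H_k^{-1}K_k$.

**Lemma 4.1** *For all large $p$, every family $F=(F_k)$ is the family of forces of some system. The rows can be taken from a fixed finite set, with weights $O(\|F\|)$.*

**Proof.** The attainable families form a convex cone. It suffices to show that its closure $\mathcal C$ is the whole space. Indeed, a dense convex subset of a finite-dimensional space is the whole space, and the second assertion follows by realizing a basis and its negative.

Letting $\varepsilon\to0$ gives the following elements of $\mathcal C$, where $h$ is an affine function.

1. The force $\nabla h$ at every state, for arbitrary $h$. Use the row $1+\varepsilon h$ with weight $1/(\alpha\varepsilon)$.
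2. The force $-\nabla h$ at a single state $k$ of the cycle, if $h$ vanishes at $y^k$ and is positive at the other vertices. Use $h+\varepsilon$ with weight $\varepsilon^2/h(y^{k^+})$.
3. The force $+\nabla h$ at $\sharp$ alone, under the corresponding condition. Use $h+\varepsilon$ with weight $\varepsilon/\alpha$.
4. The force $-\nabla h$ at $*$ alone, if $h$ vanishes at $y^0,y^1,y^2$ and is positive at the other vertices. Use $h+\varepsilon+\sqrt\varepsilon z_2$ with weight $\varepsilon^2/h(y^\sharp)$. Its forces at $0,1,2$ are $O(\sqrt\varepsilon)$.

Write $F_k[i]=F_k^T(y^i-y^k)$ and $\gamma=1+\alpha/2$. Take, with unit weights, the $p$ functions of $z$ whose values on the cycle are the cyclic shifts of $(1,\gamma,\dots,\gamma^{p-1})$. Give each the value $a_\sharp=2\theta a_*$, so that $F_*=0$.

A row contributes $(a_i/a_k-1)(2\theta-a_{k^+}/a_k)$ to $F_k[i]$. Let $i\equiv k+l\pmod p$ with $1\le l<p$. Exactly $p-l$ rows increase throughout these $l$ steps, and each other row contributes at least $-2$. Hence
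$$F_k[i]\ge(p-l)(\gamma^l-1)\alpha/2-2l.$$
This is positive for $l$ above a bound depending only on $\alpha$. It is positive for the remaining $l$ once $p$ is large.

Add, with a small weight, the function of $z$ with value $1$ at the vertices $0,1,2,\sharp$ and value $2$ at the others. Then add a large multiple of element 1 with $h=z_\sharp$. We obtain $\bar F\in\mathcal C$ such that, for vertices $i\ne k$:

- $\bar F_*[i]=0$ for $i=0,1,2$;
- $\bar F_\sharp[i]<0$;
- $\bar F_k[i]>0$ in all other cases.

Let $F$ satisfy $F_*[0]=F_*[2]=0$, so that also $F_*[1]=0$. For large $\Lambda$, the family $F-\Lambda\bar F$ is a sum of elements 2–4. Thus $F\in\mathcal C$. Finally, element 1 attains every value of $(F_*[0],F_*[2])$, so $\mathcal C$ is the whole space. □

Let $F^\circ$ be the family with $F^\circ_\sharp=\nabla z_\sharp$ and all other forces zero. We next prescribe the linearization along the cycle.

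**Lemma 4.2** *For large $p$ there are matrices $\bar H_k\succ0$ and $\bar K_k$, block diagonal with respect to $(z,u)$, $v$ and $\tilde v$, and scalar on the last two blocks, such that $J_k=\bar H_k^{-1}\bar K_k$ satisfies:*

*(a) $J_{p-1}\cdots J_0=0$ on the $(z,u)$-block.*

*(b) On the $v$-block, $J_4=0$, and $J_k=I$ for $k\ne4,5$.*

*(c) On the $\tilde v$-block, $J_2=J_6=0$, and $J_k=I$ for $k\ne2,3,6$.*

*There are $G$-invariant systems, containing any prescribed finite set of rows, with forces $F^\circ$ and with $(H_k,K_k)$ arbitrarily close to $(\bar H_k,\bar K_k)$.*

**Proof.** Take the rows $z_i+1$, correct their forces to $F^\circ$ by Lemma 4.1, and delete the dependence of all rows on $u,v,\tilde v$. The forces remain $F^\circ$, and the $z$-blocks $A_k$ of $H_k$ are positive definite. We add two kinds of limits as $\varepsilon\to0$, both with vanishing forces.

First, let $\pi(z)$ be positive at the vertices. Consider the row given by $\varepsilon\pi(z)$ plus one coordinate of $(u,v,\tilde v)$, with weight $\varepsilon^2$. In the limit it contributes only to the diagonal entry of that coordinate, namely $\pi_k^{-2}$ in $H_k$ and $2(\pi_{k^+}/\pi_k-\theta)\pi_k^{-2}$ in $K_k$. The ratios $\pi_{k^+}/\pi_k=\theta$ and $\theta+\frac12$ give the factors $0$ and $1$. All ratios but one can be prescribed, so we obtain (b) and (c). We treat $u$ in the same way as $\tilde v$.

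Second, let $k\in\{3,5\}$ and let $h$ be as in element 2. The row $h+\varepsilon$ with weight $\varepsilon^3/(2h(y^{k+1}))$ adds $\nabla h\nabla h^T$ to $K_k$ in the limit, and nothing else. Use several such functions of $(z,u)$, whose $z$-gradients form a basis of $Z_0$. This fixes the $z$-blocks $B_k$ of all $\bar K_k$. The $u$-gradients are still free, so the blocks of $\bar K_3$ and $\bar K_5$ coupling $z$ and $u$ can be chosen arbitrarily.

Choose the $(u,z)$-block of $\bar K_3$ equal to the $u$-block of $\bar H_3$. Put $Q=A_4^{-1}B_4A_3^{-1}B_3$, and choose the $(z,u)$-block of $\bar K_5$ equal to $-B_5Q$. After step 2, a deviation has the form $(e,0)$. Steps 3 and 4 map it to $(Qe,e)$. Step 5 annihilates its first component, and step 6 its second. This proves (a).

Finally, take $\varepsilon$ small, include the prescribed rows with small weights, correct the small error in the forces by Lemma 4.1, and average over $G$. □

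Given $\eta>0$, call a solution $x\ge\eta$ of $Ax=b$ *regular* if there is $\alpha(x)\in\{\alpha,\rho\alpha\}$ such that
$$x+\alpha(x)\nu(x)\ge\eta$$
and
$$\min_i\,(x+\gamma\nu(x))_i\le-\eta\qquad\text{for }\gamma=-1\text{ and for all }\gamma\ge\alpha(x)/\rho.$$
These margins will determine the outcome of the tests in (S.2) and (S.3).

**Proposition 4.3** *Let $\kappa\in(0,1)$. There is a rational system $Ax=b$ of full row rank whose nonnegative solutions form a polytope, on which $x_1$ is a positive constant. There are also constants $\eta,r_0>0$, an index set $I$, and regular rational points $x^{[j]}$ computable from $j$, with the following properties.*

*(a) The equations $Ax=b$, $x_I=0$ have a unique solution. On*
$$\mathcal U=\{x:Ax=b,\ 0<x_I\le r_0\},$$
*all components outside $I$ are at least $\eta$. If $x\in\mathcal U$, $\|\bar x/x-1\|_\infty\le\eta$, $i\in I$ and $\sigma\in[0,0.6]$, then*
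$$\eta x_i^2\le P_1(\bar x)_i\le\min\{x_i/5,\ x_i^2/\eta\},\qquad x_i/2\le P_\sigma(\bar x)_i\le5x_i/2. \tag{8}$$

*(b) Let $T(j)=pl+2$ if the model orbit stops after $l$ steps, and $T(j)=\infty$ if $j\notin\mathcal S$. Let solutions $x^k$ of $Ax=b$ be generated successively, for $k\le T(j)$, subject to*
$$\|x^0-x^{[j]}\|\le\eta2^{-j},\qquad\|x^{k+1}-x^k-\alpha(x^k)\nu(x^k)\|\le\eta2^{-j}\kappa^k. \tag{9}$$
*Then $x^k$ is regular for $k<T(j)$. If $T(j)$ is finite, then $x^{T(j)}\in\mathcal U$ and $x^{T(j)}\ge\eta$.*

**Proof.** Fix a large $p$ with $\kappa^p\le2^{-L-1}$. We use Lemma 3.1 with $\zeta$ the deviation in $(z,u)$. The parameters $\iota,\mu,\varepsilon$ below are chosen small in this order, and $\eta$ is chosen last. Rows and weights may be real until Step 4.

*Step 1: The maps to be realized.* Add a parameter to each loop factor of $\Gamma$. This gives equivariant maps $\Gamma_\omega$, affine in a vector $\omega$. Restrict $\omega$ to a cube $\|\omega\|_\infty\le\omega_0$ on which $\Gamma_\omega$ is within $\eta_0/2$ of $\Gamma$ in $C^2(\mathcal B)$.

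Consider the maps $\xi\mapsto J_k\xi$, modified for $k=3,5$ to
$$\xi\mapsto J_k\xi+\bar H_k^{-1}\sum_{g\in\mathcal G_k}\frac{g}{(1-g^T\xi)^2}. \tag{10}$$
Here $\mathcal G_k$ is a finite family of vectors $g=(g_v,g_{\tilde v})$ supported on $(v,\tilde v)$.

Step 2 of the cycle sets $\tilde v=0$. Step 3 therefore writes into $\tilde v$ a fixed positive multiple of $\sum g_{\tilde v}/(1-g_v^Tv)^2$. On any ball, the functions $(1-g_v^Tv)^{-2}$ with small $g_v$ span a dense subspace of $C^2$, since differentiation at $g_v=0$ produces all monomials. We can thus make this output arbitrarily close to $\Gamma_\omega(v)$, with the vectors $g_{\tilde v}$ affine in $\omega$.

Step 4 sets $v=0$. In the same way, step 5 copies $\tilde v$ approximately into $v$, and step 6 sets $\tilde v=0$. Averaging the approximations makes both families $\mathcal G_k$ invariant under $G$. By Lemma 4.2(a), the composition of the $p$ maps is arbitrarily close to $(\Gamma_\omega(v),0,0)$ in $C^2(\mathcal B)$. All denominators are positive on the compact sets involved.

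*Step 2: The cycle and the set $\mathcal U$.* For $k\ne\sharp$, each of the points
$$y^k-(y^{k^+}-y^k)/\alpha,\qquad y^k+(y^{k^+}-y^k)/\rho \tag{11}$$
has a negative $z$-coordinate. Choose $c_0>0$ so that some row $z_i+c_0$ is negative at each of them. Apply Lemma 4.2, prescribing the rows $z_i+c_0$, the constant row $1$, and the rows $1\pm y_i$ for all coordinates $y_i$ of $(u,v,\tilde v)$. These rows bound the feasible set.

The gradient of the barrier at $y^\sharp$ is $-F^\circ_\sharp/\alpha=\nabla h$, where $h=(1-z_\sharp)/\alpha$. Write $h=\sum_ih_i$, where the $h_i$ form an affine coordinate system with origin $y^\sharp$, are positive at the other states, and are permuted by $G$. To do so, first decompose $h$ on the fixed space of $G$ into independent functions close to equal multiples of $h$. Then split four of them into pairs $h_i/2\pm y_l$, one pair for each of the coordinates $y_l=v_1,\tilde v_1,v_2,\tilde v_2$.

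Add the rows $h_i+\mu/20$, each with weight $\mu$. They will form the index set $I$, and $r_0=\mu/10$. Their forces at the states other than $\sharp$ are $O(\mu)$. Cancel these forces by Lemma 4.1, symmetrically. The matrices $H_k,K_k$ change by $O(\mu)$.

The set $\mathcal U$ lies within $O(\mu)$ of $y^\sharp$. In the coordinates $x_I$, the barrier of the other rows has partial derivatives $1+O(\mu)$ there. The normal equations for $x^+=P_\sigma(\bar x)$ therefore read
$$x_i^+=2(1-\sigma)x_i\big(1+O(\eta)\big)+\frac{x_i^2}{\mu}\Big(2\sigma-1+O\big(\eta+\mu+\|x_I^+\|\big)\Big),\qquad i\in I.$$
This also holds if $\bar x$ differs between copies of a row. Since $x_i\le\mu/10$, we get $\|x_I^+\|=O(\mu)$, and (8) follows for small $\mu$ and $\eta$. The argument survives small perturbations of the system. It also survives the addition of rows with sufficiently small weights that are bounded away from zero on $\mathcal U$.

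*Step 3: Inserting the machine.* For $k=3,5$ and $g\in\mathcal G_k$, add the row
$$\varepsilon+\iota(1-z_k)-g^T(v,\tilde v)\qquad\text{with weight }\varepsilon^3/\iota.$$
Also add the *gate*
$$\iota(1-z_1)-v_3\qquad\text{with weight }\varepsilon^4.$$
The gate is the one row that vanishes at a state, namely $y^1$. We take $\varepsilon$ rational. All new rows are at least $\iota/2$ on $\mathcal U$.

Substitute $y=y^k+\varepsilon\xi$ and $y'=y^{k^+}+\varepsilon\xi'$ into (7), and divide by $\varepsilon$. The old rows contribute $K_k\xi-H_k\xi'+O(\varepsilon)$, because their forces vanish. In step $k$, the row belonging to $g\in\mathcal G_k$ contributes
$$\frac{g+\iota\nabla z_k}{\big(1-(g+\iota\nabla z_k)^T\xi\big)^2}+O(\varepsilon).$$
In the other steps it contributes $O(\varepsilon^2)$.

For an orbit starting in $\mathcal B$, the gate is at least $\varepsilon/4$ near $y^1$, since $J_0$ preserves $v_3\le-1/2$. It therefore contributes $O(\varepsilon)$. These estimates also hold for derivatives in $\xi$ and $\xi'$.

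Thus the rescaled steps are arbitrarily close in $C^2$ to those of Step 1. Their composition $R_\omega$ commutes with $G$ and is arbitrarily close to $(\Gamma_\omega(v),0,0)$, uniformly in $\omega$.

*Step 4: Exact factors and rational data.* On the part $V_1=V_2=0$ of a loop cell, $R_\omega$ is a contraction close to a constant. It has a fixed point there, depending continuously on $\omega$. The $V_i$-block of its derivative has a simple eigenvalue $\hat m_i(\omega)$ close to $m_i+\omega_i$, where $\omega_i$ is the corresponding parameter.

Let $Y_0,\dots,Y_p=Y_0$ be the associated periodic orbit of $N$. Transport the eigenvector along it, obtaining nonzero vectors $e_{i0},\dots,e_{ip}=\hat m_ie_{i0}$ in the $V_i$-plane. These data satisfy (7) for $(Y_k,Y_{k+1})$, together with
$$\sum_a\frac{\mu_a}{a(Y_k)^2}\Big[2\Big(\frac{a(Y_{k+1})}{a(Y_k)}-\theta\Big)\nabla_ia^Te_{ik}-\nabla_ia^Te_{i,k+1}\Big]\nabla_ia=0, \tag{12}$$
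where $\nabla_i$ is the gradient in $V_i$. By symmetry, only the components of (7) in the fixed space of $G$ are needed. Taken over all loops, these are linear equations in the weights of the $G$-orbits of rows.

Their coefficients are linearly independent as functions of the row $a$ near the constant function $1$. Indeed, a linear relation would be an identity of rational functions of $a$. The points $Y_k$ of all loops are distinct. The third-order pole along $a(Y_k)=0$ has coefficient
$$2a(Y_{k+1})\sum_{i=1,2}(\chi_{ik}^T\nabla_ia)(e_{ik}^T\nabla_ia),$$
where the $\chi_{ik}$ are the multipliers of (12). Hence all $\chi_{ik}$ vanish. The second-order pole then has coefficient $-a(Y_{k+1})\chi_k^T\nabla a$, so the multipliers $\chi_k$ of (7) vanish as well.

Consequently, finitely many extra rows near $1$ give the linear equations full row rank. By compactness, one finite family works for all $\omega$ and all nearby data. Add its $G$-orbits with very small weights.

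Collect the factors of all loops in vectors $m$ and $\hat m(\omega)$. With sufficiently accurate approximations, the continuous map $\omega\mapsto m+\omega-\hat m(\omega)$ sends the parameter cube into itself. Brouwer's theorem gives $\omega$ with $\hat m(\omega)=m$. This is condition (E).

Now replace the rows, the points $Y_k$ and the vectors $e_{ik}$ by nearby rational ones. In doing so, keep the symmetry, the constant row, and the relations $Y_p=Y_0$ and $e_{ip}=m_ie_{i0}$. The linear equations then have rational coefficients and full row rank, so they have a positive rational solution close to the old weights. Condition (E) holds exactly for this rational system. All other properties persist under the perturbation.

*Step 5: Proof of (b).* Let $x^{[j]}$ correspond to $y^0+\varepsilon\xi^{[j]}$. The $p$ rescaled steps are Lipschitz near the compact sets involved. Since $\kappa^p\le2^{-L-1}$, the errors (9) accumulate over each period to at most those allowed in Lemma 3.1, provided $\eta$ is small.

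Until the model orbit stops, every period therefore starts in $\mathcal B$. During such a period, the current point and its image under $N$ are within $O(\varepsilon)$ of $y^k$ and $y^{k^+}$. All rows are uniformly positive at both. Together with (11), this shows that the current point is regular, with $\alpha(x)=\alpha$.

When the model orbit stops, the rescaled point has $v_3\ge3/4$. The gate is then at most $-\varepsilon/2$ after a step of size $\alpha$, and smaller after longer steps. The step of size $\rho\alpha$ leads to $y^*+O(\varepsilon)$, where all rows are positive. So the current point is regular with $\alpha(x)=\rho\alpha$.

The next point is mapped by $N$ to $y^\sharp+O(\varepsilon)$, where the rows in $I$ equal $\mu/20+O(\varepsilon)$. By (11) it is regular with $\alpha(x)=\alpha$, and its successor has the asserted properties. □

## 5 Convergence Properties

We can now prove the main result.

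**Theorem 5.1** *Fix $\rho$ and $\psi$ as in Section 2, and one of the rules (R.1), (R.2). Let $\beta$ be either $\beta_0$ or a fixed number at least $0.4$. There is a computable sequence of rational linear programs $LP_j$, $j\ge j_0$, with strictly feasible optimality conditions, on which Algorithm 2.1 generates infinite sequences with the following properties.*

*(a) If $j\in\mathcal S$, then $\{w^k\}$ converges and $\tau_{k+1}=O(\tau_k^2)$.*

*(b) If $j\notin\mathcal S$, then $\{w^k\}$ does not converge, no predictor step is accepted, and $\tau_{k+1}/\tau_k$ tends to a number in $(0,1)$.*

*The programs differ only by positive rescalings of the variables and the objective. Their size depends neither on $j$ nor on $\beta$.*

In particular, the choice $\beta>2\sqrt n$ of [6, Theorem 3.5] is covered.

**Proof.** Let $\sigma_*$ be the constant in (R.1), or $0.4$ under (R.2). Choose $B$ so that $\|\phi\|\le(B-1)\tau$ after every step from the starting point of (6) with parameter in $[0,1/2]$ and size in $[0,1]$. Let $t\le1/2$ be a power of $\rho$ with $C_Bt\le0.1$. Apply Proposition 4.3 with
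$$\alpha=t(1-2\sigma_*),\qquad\kappa=1-t\sigma_*/2.$$

*The programs.* Since the polytope is bounded, the range of $A^T$ contains a vector $\pi>0$. For $D=\operatorname{diag}(\sqrt{\pi/x^{[j]}})$, the minimizer of $\|Dx\|$ subject to $Ax=b$ is $x^{[j]}$. By enumeration, we find a positive rational diagonal $D$ for which this minimizer is within $\eta2^{-j-1}$ of $x^{[j]}$. We can keep $D$ and $D^{-1}$ bounded independently of $j$.

Put $\delta=\delta_02^{-j}$ with a small rational constant $\delta_0>0$, and define
$$LP_j:\qquad\min\ \delta(x_1'-x_2')\quad\text{s.t.}\quad AD^{-1}x=b,\quad x_1'+x_2'=200\delta,\quad x,x'\ge0.$$
The feasible set is bounded and contains a positive point, so (2) is strictly feasible. Below, implied constants are independent of $j$, $k$ and $\delta_0$.

The Newton systems split into two blocks. Lemma 2.2 applies to the first block with $c=0$. By homogeneity, Lemma 2.3 applies to the second after division by $\delta$. Step (S.0) gives $s^0=0$ in the first block, $\tau_0=10\delta$, and $\beta_0\in(0.39,0.4)$.

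*The simulation phase.* Put $\beta'=\min\{\beta,B\}>0.39$. Suppose that $D^{-1}x^k$ is regular and that $\|\phi\|\le\beta'\tau_k$. In the first block, (4) gives $\bar x=x^k+O(\tau_k)$ and $s^k=O(\tau_k)$. A full step with parameter $\sigma$ thus satisfies
$$D^{-1}x^+=D^{-1}x^k+(1-2\sigma)\nu(D^{-1}x^k)+O(\tau_k),\qquad s^+=O(\tau_k^2). \tag{13}$$
For $\sigma=1$, some component of $x^+$ is negative and bounded away from zero. By (5), the predictor step is rejected.

Suppose also that $\hat\sigma_k=\sigma_*$, and put $t'=t\,\alpha(D^{-1}x^k)/\alpha\in\{t,\rho t\}$. Every larger power of $\rho$ is rejected in (S.3) for the same reason.

Along the step of size $t'$, the vector $x-s$ in the first block is positive and bounded away from zero. The nonlinear term $-2\tau^2/\bar x$ in (4) therefore has Taylor remainder $O(\tau_k^2)$. With Lemma 2.3(a), the new residual is at most
$$(1-t')\beta'\tau_k+0.1\,t'\tau_k+O(\tau_k^2)\le\beta'(1-t'/2)\tau_k\le\beta'(1-t'\sigma_k)\tau_k.$$
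Hence $t_k=t'$, and the bound $\|\phi\|\le\beta'\tau$ is preserved.

Under (R.2), the first iteration is exceptional because $\hat\sigma_0=1/2$. By (13), it moves $x$ by $O(\delta)$, whatever its stepsize. It preserves $\|\phi\|\le\beta'\tau$ by (3) and the choice of $B$. We start counting after this iteration. From then on, $\hat\sigma_k=0.4$ as long as predictor steps are rejected.

By induction, $\tau_k=O(\delta\kappa^k)$ throughout this phase, since the stepsize $\rho t$ occurs at most once. For small $\delta_0$, (13) shows that $D^{-1}x^k$ satisfies (9). Proposition 4.3(b) thus keeps the induction going for all $k<T(j)$.

If $j\notin\mathcal S$, then $t_k=t$ forever, and $\tau_{k+1}/\tau_k\to1-t\sigma_*$. At a regular point $\|\nu\|\ge2\eta$, so $\|x^{k+1}-x^k\|$ does not tend to zero. This proves (b).

*The final phase.* Let $j\in\mathcal S$, and let $\chi_k$ be the least component of $D^{-1}x^k$. For a small constant $c_1>0$, we claim that
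$$D^{-1}x^k\in\mathcal U,\qquad\tau_k/\delta\le c_1\chi_k^2\qquad(k\ge T(j)). \tag{14}$$
At $k=T(j)$ we have $\chi_k\ge\eta$ and $T(j)\ge j/d$. So (14) holds there if $j_0$ is large.

Assume (14). By (3) and (4), $\bar x/x^k=1+O(c_1)$, so (8) applies. In the first block, the predictor point has $x^+\ge c_2\chi_k^2$ for a constant $c_2>0$. It also has $s^+=-\tau_k^2x^+/\bar x^2=O(\tau_k^2)$. By (5) and Lemma 2.3(b), its full residual at any $\tau'\le\tau_k$ is at most
$$C\tau_k^2/\delta+C\tau'^2/\chi_k^2\le C\tau_k^2/\delta+\beta\tau'/2.$$
The test in (S.2) therefore holds for all $\tau'\in[2C\tau_k^2/(\beta\delta),\tau_k]$. For small $c_1$ this interval contains $\rho\tau_k$. The step is accepted, and $\hat\tau_k=O(\tau_k^2/\delta)$.

At the predictor point, again $\bar x/\hat x^k=1+O(c_1)$, so (8) applies to the corrector. By (4), (5) and Lemma 2.3(b), the residual after a full corrector step is
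$$O(\hat\tau_k^2/\delta+\hat\tau_k^2/\chi_k^2)=O(c_1)\hat\tau_k.$$
Thus $t_k=1$. Altogether, for a constant $c_3>0$,
$$x_I^{k+1}\le x_I^k/2,\qquad\chi_{k+1}\ge c_3\chi_k^2,\qquad\tau_{k+1}/\delta=O\big((\tau_k/\delta)^2\big).$$
These estimates preserve (14) for small $c_1$.

Hence $x_I^k\to0$, and $x^k$ converges by Proposition 4.3(a). By (4) and (14), $s^k\to0$ in the first block. The second block tends to its unique solution, and $\lambda^k$ converges by full row rank. This proves (a).

*The algorithm never stops.* The component $x_1$ is a positive constant, so every solution has $s_1=0$. By (4), every predictor point has $s_1^+<0$. A corrector with $\sigma_k\le1/2$ has $s_1^+\ge0$, strictly so if the current $s_1$ is nonpositive. Since $s_1^0=0$ and $t<1$, we have $s_1>0$ after every step of the simulation phase. In the final phase, full correctors start from $s_1<0$. They give $s_1>0$ if $\hat\sigma_k\le1/2$, and $s_1<0$ if $\hat\sigma_k=0.6$. The starting point is not a solution either. □

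**Corollary 5.2** *Under the assumptions of Theorem 5.1, there are $m$ and $n$ such that the following holds for strictly feasible rational programs of size $m\times n$.*

*(a) It is undecidable whether $\{w^k\}$ converges. It is also undecidable whether $\{\tau_k\}$ converges superlinearly, or quadratically.*

*(b) Even among programs with quadratic convergence, no computable function of the data bounds the index of the first accepted predictor step.*

**Proof.** Any of the decision procedures in (a) would decide $\mathcal S$. A bound as in (b) would bound $T(j)$ for $j\in\mathcal S$, and running the counter machine for that many steps would again decide $\mathcal S$. □

## 6 Concluding Remarks

For the method implemented in [6], the statement that accumulation points are solutions cannot be strengthened to convergence of the iterates, even under strict feasibility. Moreover, every decidable sufficient condition for quadratic convergence misses some programs on which the convergence is quadratic.

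The size of our programs is fixed, but we have not estimated it. The theorem does not affect termination at a positive tolerance, since the residual tends to zero in both of its cases. Finally, the construction needs $1-2\sigma_*>0$, so it says nothing about rules that keep the centering parameter at or above $1/2$.
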